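# Sharp Time Horizons for the Mean-Field Approximation of Neural Network Classifiers

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how long a two-layer classifier of width $m$, trained by noiseless gradient flow on the logistic loss, follows its infinite-width limit. Classical propagation-of-chaos bounds expire at time $O(\log m)$, and the recent improvements concern the square loss. Our first result, for smooth two-homogeneous neurons, replaces the training time in the classical exponent by the cumulative training loss. When the infinite-width network fits the data, the error up to time $T$ is then $\widetilde O(\mathrm{polylog}(T)/\sqrt m)$. If its limiting normalized margin is $\gamma$, the approximation holds until time $\exp(m^c)$ for every $c<\gamma/(1+2\gamma)$. We next show that this horizon is nearly exact: for every $\gamma<1/2$ and $c>\gamma/(1-2\gamma)$, there is an instance on which the two networks predict opposite labels before time $\exp(m^c)$. Finally, for semialgebraic neurons, we prove that the normalized classifiers stay close for all time whenever the infinite-width network reaches the maximum margin. We verify this condition for squared-ReLU networks on almost every training set, at a sufficiently large initialization scale that does not depend on $m$.

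## 1 Introduction

### 1.1 Overview

The mean-field limit is a standard model of feature learning. It replaces the neurons of a two-layer network by a probability measure and training by a deterministic flow of that measure [Mei et al., 2018; Chizat and Bach, 2018]. A conclusion about this flow applies to an actual network only while the two remain close, a property called *propagation of chaos*. The classical estimate is of order $e^{O(T)}/\sqrt m$, so it needs a width exponential in the training time $T$.

Going beyond logarithmic time without injecting noise has been a long-standing problem, with recent progress for regression [Glasgow et al., 2025; Glasgow and Bruna, 2026]. Classification presents different obstacles. On separable data the logistic loss has no minimizer, the weights diverge, and the loss is not integrable in time. Long horizons are also essential, because the squared norm of the weights grows only as $\log t$. A guarantee that stops at $t=\log m$ therefore covers very little of the phase in which the classifier is selected.

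We resolve this problem for smooth two-homogeneous classifiers, the model of Chizat and Bach [2020]. Our starting point is an idea that Taheri, Thrampoulidis and Mazumdar [2024] use to prove generalization bounds in the kernel regime. The negative curvature of the logistic objective is bounded by a multiple of the objective itself. Hence the amplification of a perturbation is governed by the cumulative training loss. They perturb one sample and take the width large enough to keep the amplification constant. We perturb the population of neurons, in a regime where width does not reduce the curvature. The amplification is now unbounded, but homogeneity makes it polylogarithmic in time.

| | Loss | Condition on the limit flow | Horizon | Error |
|---|---|---|---|---|
| Mei et al. [2019] | Square | None | $O(\log m)$ | $\widetilde O(e^{O(T)}/\sqrt m)$ |
| Glasgow et al. [2025] | Square | Stability, local strong convexity | Polynomial | Polynomial growth in $T$ |
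| Glasgow and Bruna [2026] | Square | Decay faster than $t^{-2}$ | $\infty$ | $m^{-\Omega(1)}$ |
| Chizat and Bach [2020] | Exponential tail | None | Fixed $T$ | $o(1)$ |
| Cor. 1 | Logistic | Fits the data | $\exp(m^{\Omega(1)})$ | $\widetilde O(\mathrm{polylog}(T)/\sqrt m)$ |
| Thm. 2.3 | Logistic | Reaches the maximum margin | $\infty$ | $(\log m)^{-\Omega(1)}$, normalized |

*Table 1: Propagation of chaos for noiseless training. The dependence on the data is suppressed, and the assumptions on the neurons differ between rows.*

We make the following contributions.

- Theorem 2.1 bounds the finite-width error in terms of the cumulative loss of the limit flow. It holds for arbitrary labels and has no explicit dependence on the dimension.
- Corollary 1 turns this bound into a horizon of $\exp(m^c)$ for flows that fit the data, a doubly exponential extension of the classical horizon.
- Theorem 2.2 shows that the horizon cannot be removed in general, and that the best exponent $c$ is $\gamma+O(\gamma^2)$.
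- Theorem 2.3 proves propagation of chaos uniformly in time for margin-maximizing flows. Corollary 2 verifies its hypotheses for squared-ReLU networks.

### 1.2 Prior works

**Propagation of chaos.** The usual argument couples the neurons to independent copies of a limiting neuron and applies Grönwall's inequality [Sznitman, 1991; Mei et al., 2018, 2019]. With Langevin noise, uniform-in-time bounds are available [Chen et al., 2022]. Without noise, Chen et al. [2020] study the long-time fluctuations after sending $m$ to infinity. Glasgow et al. [2025] reach polynomial times under structural conditions on the trajectory. These last two works separate a positive semidefinite interaction term from the curvature felt by individual neurons, as we do.

The closest result is that of Glasgow and Bruna [2026], who obtain uniform-in-time bounds for regression from the decay of the mean-field loss. They need decay faster than $t^{-2}$, which never occurs in our setting because the time integral of the loss always diverges. To our knowledge, no earlier bound for noiseless logistic training goes beyond logarithmic time.

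**Stability through self-bounded curvature.** Taheri and Thrampoulidis [2024] introduced self-bounded weak convexity to analyze two-layer classifiers, and Taheri et al. [2024] extended the analysis to deep networks. Our Lemma 3 is a form of that property which compares networks of different widths. It also tolerates sampling error in the network outputs.

**Implicit bias of homogeneous networks.** Lyu and Li [2020] proved that a smoothed margin increases once the data are fit, and Lemma 1 is a variant of their argument. Ji and Telgarsky [2020] used Kurdyka–Łojasiewicz inequalities to prove directional convergence at a fixed width. We need an inequality whose constants are the same at every width. We obtain it from Carathéodory's theorem, a classical tool for sparsifying infinite networks [Rosset et al., 2007].

Chizat and Bach [2020] showed that, under convergence assumptions, a fully supported initialization leads to the maximum margin as width and time grow. When the maximum-margin classifier is unique, their result gives a qualitative version of Theorem 2.3. Ours needs no uniqueness and comes with a rate.

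### Notation

We write $\|\cdot\|$ for Euclidean and $L^2$ norms, and $s_+=\max\{s,0\}$. Gradients are taken with respect to the weights. Unspecified constants may depend on the neuron, the training set and the initial law, but never on $m$ or on time. A function is semialgebraic if its graph is a finite union of sets defined by finitely many polynomial equations and inequalities.

## 2 Main results

Fix a training set $(x_i,y_i)_{i\le n}$ with $y_i\in\{\pm1\}$. A network is a probability measure $\mu$ on $\mathbb R^k$. Its output and training loss are

$$\Phi(\mu,x)=\int\phi(w,x)\,d\mu(w),\qquad F(\mu)=\frac1n\sum_{i=1}^n f\big(y_i\Phi(\mu,x_i)\big),$$

where $f(q)=\log(1+e^{-q})$. The following assumption is in force throughout.

**Assumption 1 (Smooth homogeneous neurons).** For every input $x$, the gradient $\nabla\phi(\cdot,x)$ is $2$-Lipschitz, and $\phi(sw,x)=s^2\phi(w,x)$ for all $s\ge0$. The initial law $\mu_0$ is supported in $\{\|w\|\le b\}$.

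One example is the squared-ReLU neuron

$$\phi(w,x)=\langle w^+,x\rangle_+^2-\langle w^-,x\rangle_+^2,\qquad w=(w^+,w^-)\in\mathbb R^{2d},\quad \|x\|\le1. \tag{1}$$

Another is the quadratic neuron $\phi(w,X)=w^\top Xw$, where $X$ is symmetric with spectral norm at most one. The choice $X=xx^\top$ gives the quadratic activation.

Let $g=-f'$ and $\phi_i=y_i\phi(\cdot,x_i)$. Under gradient flow each neuron moves according to

$$\dot w=\frac1n\sum_{i=1}^n g(q_i)\nabla\phi_i(w),\qquad q_i=y_i\Phi(\text{current network},x_i). \tag{2}$$

The *mean-field flow* $\mu_t$ starts from $\mu_0$. The *finite-width flow* $\mu_t^m$ starts from the empirical measure of $m$ independent draws from $\mu_0$. It is ordinary gradient flow on a network with output scaling $1/m$, with time rescaled by $m$.

### 2.1 Approximation error and cumulative loss

Write $R(\mu)^2=\int\|w\|^2d\mu$. Let $\mathcal X$ be any set of $N$ inputs containing the training inputs, and define

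$$\mathrm{Err}(t)=\max\Big\{\max_{x\in\mathcal X}\big|\Phi(\mu_t^m,x)-\Phi(\mu_t,x)\big|,\ \big|R(\mu^m_t)^2-R(\mu_t)^2\big|\Big\}.$$

Along the mean-field flow, set

$$G(t)=\frac1n\sum_{i=1}^n g(q_i(t)),\qquad S_T=\int_0^TG(t)\,dt\ \le\ \min\Big\{T,\int_0^TF(\mu_t)\,dt\Big\}.$$

**Theorem 2.1 (Error bound by cumulative loss).** *Fix $T>0$ and $\delta\in(0,1)$. Let $\bar R=\max\{1,\sup_{t\le T}R(\mu_t)\}$ and*

$$\iota=\log\frac{2(N+1)(mS_T+1)}{\delta},\qquad \mathcal E=b\,\bar R^2\,e^{2S_T}\sqrt{\frac{(1+S_T)\,\iota}{m}}.$$

*If $100(1+S_T)\mathcal E\le1$, then $\sup_{t\le T}\mathrm{Err}(t)\le11\mathcal E$ with probability at least $1-\delta$.*

The hypothesis involves only the width and the deterministic limit, so nothing is assumed about the finite-width trajectory. Substituting $S_T\le T$ gives a bound of the classical type. The gain comes from periods of small loss, which contribute little to $S_T$.

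#### 2.1.1 Specializing to flows that fit the data

Define the normalized classifier and its margin by

$$\bar\Phi(\mu,x)=\frac{\Phi(\mu,x)}{R(\mu)^2},\qquad \gamma(\mu)=\min_{i\le n}y_i\bar\Phi(\mu,x_i).$$

**Assumption 2 (Interpolation).** There is a time $t_0$ with $F(\mu_{t_0})<1/(en)$.

Conditions of this form are standard in the study of implicit bias [Lyu and Li, 2020; Ji and Telgarsky, 2020]. We impose it only on the limit flow.

**Corollary 1 (Stretched-exponential horizon).** *Under Assumption 2, the limit $\gamma=\lim_{t\to\infty}\gamma(\mu_t)$ exists and lies in $(0,1]$. For every $\kappa>1+\frac1{2\gamma}$ there is a constant $C$ with the following property. For all $T\ge3$, $m\ge2$ and $\delta\in(0,1)$, with probability at least $1-\delta$,*

$$\sup_{t\le T}\mathrm{Err}(t)\le C(\log T)^{\kappa}\sqrt{\frac{\log(Nm/\delta)}{m}}, \tag{3}$$

*provided the right side is at most one. In particular, for fixed $\mathcal X$ and every $c<\gamma/(1+2\gamma)$, the error up to time $\exp(m^c)$ tends to zero in probability.*

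Thus a width polylogarithmic in $T$ suffices to reproduce the unnormalized outputs of the infinite network up to time $T$. The weights travel an unbounded distance as $T$ grows, and we do not linearize around the initialization. The constant $C$ includes the cost of the initial phase and can be exponential in $S_{t_0}$.

*Remark 1.* Two facts each save one exponential. First, the Hessian of the objective has norm $O(G(1+R^2))$, whose time integral is $O(\log T)$. Using this alone leads to an amplification polynomial in $T$. Second, the term of order $GR^2$ is positive semidefinite and cannot separate trajectories. The remaining term is $O(G)$, and its integral is $O(\log\log T)$.

#### 2.1.2 Tightness of the horizon

The growth in Eq. (3) is slow, but it cannot be eliminated.

**Theorem 2.2 (Failure beyond the horizon).** *Let $\gamma\in(0,1/2)$ and $c>\gamma/(1-2\gamma)$. For the quadratic neuron on $\mathbb R^4$, there are two training samples, an initial law, a test input $X^\circ$ and a constant $c_0>0$ such that:*

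1. *Assumptions 1 and 2 hold, and the limiting margin is $\gamma$.*
2. *$\bar\Phi(\mu_t,X^\circ)=-c_0$ for all $t$.*
3. *With probability tending to one as $m\to\infty$, $\Phi(\mu^m_t,X^\circ)>0$ for some $t\le\exp(m^c)$.*

Among instances with limiting margin $\gamma$, the best guaranteed exponent therefore lies between $\gamma/(1+2\gamma)$ and $\gamma/(1-2\gamma)$. In the construction, $\mu_0$ has two atoms, and a symmetry holds the limit flow at a suboptimal margin. Sampling breaks the symmetry by about $m^{-1/2}$, after which the finite network grows a feature that the infinite one never uses.

### 2.2 Removing the horizon for margin-maximizing flows

We next show that such a failure requires a suboptimal margin. Let $\gamma^\star$ be the supremum of $\gamma(\mu)$ over all networks with $0<R(\mu)<\infty$.

**Theorem 2.3 (Uniform-in-time propagation of chaos).** *Let Assumption 2 hold, let each $\phi_i$ be semialgebraic, and suppose $\gamma=\gamma^\star$. There are $C,\alpha>0$ such that, for all large $m$ and every $\mathcal X$ with $\log N\le m^{1/10}$, with probability at least $1-1/m$,*

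$$\sup_{t\ge0}\ \max_{x\in\mathcal X}\big|\bar\Phi(\mu_t^m,x)-\bar\Phi(\mu_t,x)\big|\le C(\log m)^{-\alpha}. \tag{4}$$

*On this event both normalized classifiers converge as $t\to\infty$. If moreover $\gamma^\star-\gamma(\mu_t)=O((\log t)^{-\beta})$ for some $\beta>0$, then the right side can be replaced by $Cm^{-\alpha}$, with constants depending also on $\beta$.*

In particular, the limits of infinite width and infinite time commute. When several classifiers attain the maximum margin, a wide network ends near the particular one that the mean-field flow selects. The next result gives a setting in which no assumption on the trajectory is needed.

**Corollary 2 (Squared-ReLU networks).** *Consider the neuron in Eq. (1) with $d\ge2$. For every $n$, Lebesgue-almost every choice of $x_1,\dots,x_n$ in the unit ball, and all labels, there is $b_0$ such that the following holds. If $\mu_0$ is uniform on the sphere of radius $b\ge b_0$, then Eq. (3) holds, and Eq. (4) holds with the maximum taken over the whole unit ball.*

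*Remark 2.* The proof of Theorem 2.3 has two stages. Corollary 1 carries the finite network to time $\exp(m^{\gamma/4})$, where its margin is nearly optimal. A Łojasiewicz inequality that is uniform in the width then bounds its remaining normalized motion by a power of the remaining margin gap.

## 3 Conclusions and Future Directions

The cumulative training loss, which controls sensitivity to individual samples in the kernel regime, also controls sensitivity to finite width during feature learning. For homogeneous classifiers that fit the data, this gives a horizon of $\exp(m^{\Theta(1)})$. The horizon is tight in general, and it disappears for normalized semialgebraic classifiers at the maximum margin. Our results leave several questions unanswered.

- We treat gradient flow on a finite training set. Stochastic gradients and population losses need further work.
- The ReLU violates Assumption 1. For continuous data, an averaged form of Lemma 3 may still hold.
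- We do not know whether the polynomial rate in Theorem 2.3 holds without a rate for the mean-field margin.
- Our constants can depend exponentially on the phase before interpolation. It would be useful to identify high-dimensional tasks for which they are polynomial.

## References

- Chen, F., Ren, Z., and Wang, S. (2022). Uniform-in-time propagation of chaos for mean field Langevin dynamics. arXiv:2212.03050.
- Chen, Z., Rotskoff, G., Bruna, J., and Vanden-Eijnden, E. (2020). A dynamical central limit theorem for shallow neural networks. *NeurIPS*.
- Chizat, L. and Bach, F. (2018). On the global convergence of gradient descent for over-parameterized models using optimal transport. *NeurIPS*.
- Chizat, L. and Bach, F. (2020). Implicit bias of gradient descent for wide two-layer neural networks trained with the logistic loss. *COLT*.
- Glasgow, M. and Bruna, J. (2026). Uniform-in-time weak propagation-of-chaos in shallow neural networks. arXiv:2605.22010.
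- Glasgow, M., Wu, D., and Bruna, J. (2025). Propagation of chaos in one-hidden-layer neural networks beyond logarithmic time. arXiv:2504.13110.
- Ji, Z. and Telgarsky, M. (2020). Directional convergence and alignment in deep learning. *NeurIPS*.
- Kurdyka, K. (1998). On gradients of functions definable in o-minimal structures. *Annales de l'Institut Fourier*, 48(3):769–783.
- Kurdyka, K., Orro, P., and Simon, S. (2000). Semialgebraic Sard theorem for generalized critical values. *Journal of Differential Geometry*, 56(1):67–92.
- Lyu, K. and Li, J. (2020). Gradient descent maximizes the margin of homogeneous neural networks. *ICLR*.
- Mei, S., Misiakiewicz, T., and Montanari, A. (2019). Mean-field theory of two-layers neural networks: dimension-free bounds and kernel limit. *COLT*.
- Mei, S., Montanari, A., and Nguyen, P.-M. (2018). A mean field view of the landscape of two-layer neural networks. *PNAS*, 115(33).
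- Rosset, S., Swirszcz, G., Srebro, N., and Zhu, J. (2007). $\ell_1$ regularization in infinite dimensional feature spaces. *COLT*.
- Sznitman, A.-S. (1991). Topics in propagation of chaos. *École d'Été de Probabilités de Saint-Flour XIX*. Springer.
- Taheri, H. and Thrampoulidis, C. (2024). Generalization and stability of interpolating neural networks with minimal width. *JMLR*, 25(156):1–41.
- Taheri, H., Thrampoulidis, C., and Mazumdar, A. (2024). Sharper guarantees for learning neural network classifiers with gradient methods. arXiv:2410.10024.

# Appendix

## A Preliminaries: Loss clock and smoothed margin

By Assumption 1, the functions $\psi=\pm\phi(\cdot,x)$ and $\psi=\|\cdot\|^2$ satisfy

$$|\psi(w)|\le\|w\|^2,\qquad\|\nabla\psi(w)\|\le2\|w\|,\qquad\langle\nabla\psi(w),w\rangle=2\psi(w),$$

$$|\psi(\tilde w)-\psi(w)-\langle\nabla\psi(w),\tilde w-w\rangle|\le\|\tilde w-w\|^2. \tag{5}$$

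For the logistic loss, $g=1-e^{-f}\le\min\{1,f\}$ and $\frac{d}{dq}\log g=-(1-g)$. Hence $\log f$ and $\log g$ are decreasing and $1$-Lipschitz. Also, $e^{-q}/2\le g(q)\le e^{-q}$ for $q\ge0$.

### A.1 The loss clock

The rest of Appendix A applies to the flow from any initial law $\nu$ with $0<R(\nu)<\infty$, and so to every width. Let $W(t)\in L^2(\nu;\mathbb R^k)$ map the initial position of a neuron to its position at time $t$. Then Eq. (2) is an ODE in this Hilbert space, with a locally Lipschitz vector field of linear growth. It has a unique global solution.

We use the flow's own $S=\int_0^tG$ as a clock and write a prime for $d/dS$. With

$$p_i=\frac{g(q_i)}{\sum_jg(q_j)},\qquad V_p=\sum_ip_i\phi_i,$$

each neuron satisfies $w'=\nabla V_p(w)$. Therefore

$$e^{-2S}\|w(0)\|\le\|w\|\le e^{2S}\|w(0)\|. \tag{6}$$

The clock tends to infinity with $t$. Otherwise $R=\|W\|$ would be bounded, and $G\ge g(R^2)$ would be bounded away from zero, a contradiction.

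Define

$$L=nF,\quad U=\frac WR,\quad h_i=\frac{q_i}{R^2},\quad\lambda=\sum_ip_ih_i,\quad\sigma^2=\sum_ip_i(h_i-\lambda)^2,\quad v=\|U'\|.$$

Homogeneity gives $\langle\nabla V_p(U),U\rangle=2\lambda$, and differentiation yields

$$(\log R^2)'=4\lambda,\qquad U'=\nabla V_p(U)-2\lambda U,\qquad v^2=\|\nabla V_p(U)\|^2-4\lambda^2, \tag{7}$$

$$L'=-\Big(\sum_ig(q_i)\Big)\|\nabla V_p(W)\|^2=-\Big(\sum_ig(q_i)\Big)R^2(v^2+4\lambda^2). \tag{8}$$

In particular, once $L<1/e$ holds it continues to hold.

### A.2 The smoothed margin

**Lemma 1.** *Suppose $L<1/e$. Let $A=\log(1/L)-1>0$ and $\tilde\gamma=A/R^2$. Then*

$$\tilde\gamma'\ge\frac{v^2}2,\qquad\tilde\gamma\le\min_ih_i\le\lambda\le\tilde\gamma+\frac{2n}{R^2},\qquad\sigma^2\le\frac{2n}{R^4}.$$

*Proof.* Put $\ell_i=f(q_i)<1/e$. Since $e^{-q_i}=e^{\ell_i}-1$ and $g(q_i)=1-e^{-\ell_i}$,

$$0<\log\frac1{\ell_i}-\ell_i\le q_i\le\log\frac1{\ell_i},\qquad\ell_i\Big(1-\frac{\ell_i}2\Big)\le g(q_i)\le\ell_i. \tag{9}$$

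Multiplying the lower bounds gives

$$g(q_i)q_i\ge\ell_i\Big(\log\frac1{\ell_i}-\ell_i-\frac{\ell_i}2\log\frac1{\ell_i}\Big)\ge\ell_i\Big(\log\frac1{\ell_i}-1\Big)\ge\ell_iA.$$

Let $\chi=\sum_ig(q_i)/L\in[1/2,1]$. Summing over $i$ shows that $\chi\lambda\ge\tilde\gamma>0$. By Eqs. (7) and (8),

$$\tilde\gamma'=\chi(v^2+4\lambda^2)-4\lambda\tilde\gamma\ge\chi v^2\ge v^2/2.$$

Next, let $q_{\min}=\min_iq_i$. Eq. (9) and $L/n\le\max_i\ell_i\le L$ give

$$A\le q_{\min}\le A+1+\log n\le A+n.$$

With $s_i=q_i-q_{\min}$ we have $p_i\le2e^{-s_i}$. Thus $\sum_ip_is_i\le n$ and $\sum_ip_is_i^2\le2n$. Dividing by $R^2$ and $R^4$ proves the remaining claims. ∎

## B Proof of Theorem 2.1

Let $w_1,\dots,w_m$ be the neurons of the finite network. Let $\bar w_j$ start at $w_j(0)$ and solve Eq. (2) with the mean-field values $q_i(t)$. The $\bar w_j(t)$ are then independent with law $\mu_t$. Throughout this section $G$ and $S_t$ refer to the mean-field flow. Set

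$$B_t=be^{2S_t},\qquad\xi_t=B_t\sqrt{\iota/m},\qquad\varepsilon_t=2\bar R\xi_t.$$

For $t\le T$, the hypothesis gives $\xi_t\le\mathcal E\le1/100$ and $\varepsilon_t\le2\mathcal E$. Let $\Psi$ consist of $\|\cdot\|^2$ and the functions $\phi(\cdot,x)$ for $x\in\mathcal X$.

### B.1 Sampling error

**Lemma 2.** *With probability at least $1-\delta$, for all $t\le T$ and $\psi\in\Psi$,*

$$\Big|\frac1m\sum_j\psi(\bar w_j(t))-\int\psi\,d\mu_t\Big|\le\varepsilon_t.$$

*Proof.* Fix $t$ and $\psi$. By Eq. (6), $|\psi(\bar w_j)|\le B_t^2$. Its variance is at most $\mathbb E\|\bar w_j\|^4\le B_t^2\bar R^2$. By Bernstein's inequality, the deviation is at most $\sqrt2\bar R\xi_t+\frac43\xi_t^2$, except with probability $2e^{-\iota}$.

Take a union bound over $\Psi$ and over the at most $mS_T+1$ times at which $mS_t$ is an integer. The total failure probability is at most $\delta$.

For any other $t$, compare with the preceding grid time. On the interval between them, $|\frac d{dS}\psi(\bar w_j)|\le4B_t^2$. So the average and its expectation each change by at most $4B_t^2/m\le4\xi_t^2$. The deviation at time $t$ is therefore at most $\sqrt2\bar R\xi_t+10\xi_t^2\le\varepsilon_t$. ∎

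### B.2 Self-bounded expansion

Define

$$\hat q_i=\frac1m\sum_j\phi_i(w_j),\qquad\bar q_i=\frac1m\sum_j\phi_i(\bar w_j),$$

$$\hat G=\frac1n\sum_ig(\hat q_i),\qquad\Delta^2=\frac1m\sum_j\|w_j-\bar w_j\|^2.$$

**Lemma 3.** *On the event of Lemma 2, for all $t\le T$,*

$$\frac d{dt}\Delta^2\le G\varepsilon_t^2+2(G+\hat G)\Delta^2.$$

*Proof.* Let $d_j=w_j-\bar w_j$. Applying Eq. (5) at each endpoint gives

$$\langle d_j,\nabla\phi_i(w_j)\rangle\le\phi_i(w_j)-\phi_i(\bar w_j)+\|d_j\|^2,$$

$$\langle d_j,\nabla\phi_i(\bar w_j)\rangle\ge\phi_i(w_j)-\phi_i(\bar w_j)-\|d_j\|^2.$$

Multiply the first inequality by $g(\hat q_i)$ and the second by $g(q_i)$. Subtracting and averaging over $i$ and $j$,

$$\frac12\frac d{dt}\Delta^2\le\frac1n\sum_i\big(g(\hat q_i)-g(q_i)\big)(\hat q_i-\bar q_i)+(G+\hat G)\Delta^2.$$

Because $g$ is decreasing, the $i$th summand is positive only when $\hat q_i$ lies between $q_i$ and $\bar q_i$. These two numbers differ by at most $\varepsilon_t$. Since $|dg/dq|\le g$, the summand is then at most

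$$e^{\varepsilon_t}g(q_i)\,|\hat q_i-q_i|\,|\hat q_i-\bar q_i|\le e^{\varepsilon_t}g(q_i)\frac{\varepsilon_t^2}4\le g(q_i)\frac{\varepsilon_t^2}2.$$

Averaging over $i$ finishes the proof. ∎

### B.3 Combining the two bounds

Work on the event of Lemma 2, and let $\rho=1/(4(1+S_T))$. Let $\tau\le T$ be the largest time such that $\max_i|\hat q_i-q_i|\le\rho$ on $[0,\tau]$. The inequality is strict at time zero, so $\tau>0$.

On $[0,\tau]$ we have $\hat G\le e^\rho G\le(1+2\rho)G$. Lemma 3 becomes

$$\frac d{dt}\Delta^2\le G\big(\varepsilon_t^2+4(1+\rho)\Delta^2\big).$$

Since $\Delta(0)=0$ and $4\rho S_T\le1$, Grönwall's inequality gives

$$\Delta(t)^2\le\int_0^{S_t}e^{4(1+\rho)(S_t-s)}\,\frac{4\bar R^2b^2e^{4s}\iota}{m}\,ds\le4eS_T\bar R^2\xi_T^2.$$

Thus $\Delta\le4\mathcal E/\bar R$. Lemma 2 also gives $\frac1m\sum_j\|\bar w_j\|^2\le(1.01\bar R)^2$. By Eq. (5) and Cauchy–Schwarz, for $t\le\tau$,

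$$\mathrm{Err}(t)\le\varepsilon_t+2.02\,\bar R\Delta+\Delta^2\le2\mathcal E+8.08\,\mathcal E+16\mathcal E^2\le11\mathcal E<\rho.$$

By continuity, $\tau=T$. This proves Theorem 2.1. ∎

## C Proof of Corollary 1

Let $\gamma_1=\tilde\gamma(t_0)>0$. By Lemma 1, for $t\ge t_0$ we have $\gamma_1\le h_i\le1$ for all $i$. Hence $\frac12e^{-R^2}\le G\le e^{-\gamma_1R^2}$. By Eq. (7), $\frac d{dt}R^2=4G\lambda R^2>0$, and therefore

$$\frac d{dt}e^{R^2}\ge2\gamma_1R(t_0)^2,\qquad\frac d{dt}e^{\gamma_1R^2/2}\le2\gamma_1R^2e^{-\gamma_1R^2/2}\le2.$$

These inequalities show that $R^2=\Theta(\log t)$.

The smoothed margin increases to some $\gamma\in(0,1]$. By Lemma 1, both $\gamma(\mu_t)$ and $\lambda$ converge to $\gamma$ as well. Integrating $(\log R^2)'=4\lambda$ gives

$$\log R^2=(4\gamma+o(1))S_t,\qquad\text{so}\qquad S_t=\frac{1+o(1)}{4\gamma}\log\log t. \tag{10}$$

For $m\ge2$ we have $\iota\le3(1+S_T)\log(Nm/\delta)$. Consequently,

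$$100(1+S_T)\mathcal E\le200\,b\,\bar R^2e^{2S_T}(1+S_T)^2\sqrt{\frac{\log(Nm/\delta)}m}.$$

By Eq. (10), the factor before the square root is $(\log T)^{1+1/(2\gamma)+o(1)}$. It is thus at most $C(\log T)^\kappa$ for all $T\ge3$, and Theorem 2.1 gives Eq. (3). If $c<\gamma/(1+2\gamma)$, we can choose $\kappa$ with $c\kappa<1/2$, which proves the last claim. ∎

## D Proof of Theorem 2.2

### D.1 The instance

Write $w=(a,z,r_+,r_-)$. Define symmetric matrices $X_+$, $X_-$ and $X^\circ$ by

$$w^\top X_\pm w=\big(\sqrt\gamma\,a\pm\sqrt{1-\gamma}\,z\big)^2+2\gamma r_\pm^2,\qquad w^\top X^\circ w=z^2-\frac{a^2}4.$$

All three have spectral norm at most one. The training samples are $(X_+,+1)$ and $(-X_-,-1)$, so $\phi_\pm(w)=w^\top X_\pm w\ge0$. The law $\mu_0$ is uniform on the two points $(a_0,0,1,0)$ and $(a_0,0,0,1)$. Put

$$\eta=\sqrt{\gamma(1-\gamma)}\in[\gamma,\tfrac12],\qquad K=\frac{4a_0^2}\gamma,\qquad\epsilon=\frac{\eta K}{2\gamma}.$$

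Choose $a_0\in(0,1]$ small enough that $\gamma(1+\epsilon)/(1-2\gamma)<c$.

At any width, all neurons share the same $(a,z)$. Let $M_\pm$ be the average of $r_\pm^2$ over the neurons, and let $\pi=p_+-p_-$. In the flow's own clock,

$$a'=2\gamma a+2\eta\pi z,\qquad z'=2(1-\gamma)z+2\eta\pi a,\qquad M_\pm'=4\gamma(1\pm\pi)M_\pm,$$

$$q_+-q_-=4\eta az+2\gamma(M_+-M_-). \tag{11}$$

The mean-field solution is $\pi=z=0$, $a=a_0e^{2\gamma S}$ and $M_\pm=e^{4\gamma S}/2$. It has $q_\pm=\gamma R^2\to\infty$. This proves the first two claims, with $c_0=a_0^2/(4+4a_0^2)$.

### D.2 Growth of the asymmetry

At width $m$ we have $M_\pm(0)=(1\mp\zeta)/2$, where $\zeta$ is an average of $m$ independent random signs. With probability tending to one,

$$\frac1{\sqrt m\log m}\le|\zeta|\le\frac12.$$

The map $(a,z,r_+,r_-)\mapsto(a,-z,r_-,r_+)$ exchanges $\phi_+$ and $\phi_-$ and preserves the test output. We may therefore assume $\zeta>0$. With $\Pi=\int_0^S\pi$,

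$$M_+-M_-=\sqrt{1-\zeta^2}\,e^{4\gamma S}\sinh\big(4\gamma\Pi-\operatorname{artanh}\zeta\big). \tag{12}$$

Use the coordinates $a=\varrho\cosh\theta$ and $z=\varrho\sinh\theta$. Then

$$\theta'=(1-2\gamma)\sinh2\theta+2\eta\pi,\qquad(\log\varrho^2)'=4\gamma-4(1-2\gamma)\sinh^2\theta. \tag{13}$$

These coordinates remain valid while $\theta$ is bounded, and $\varrho^2\le a_0^2e^{4\gamma S}$. Initially $\theta=0$ and $\pi>0$, so $\theta$ enters $(0,1)$. Let $S^*\in(0,\infty]$ be the first clock time at which it leaves that interval.

Define $Y=4\gamma\Pi+K\theta$. We claim that up to time $S^*$,

$$Y\ge\zeta\min\{\gamma^2S/4,\ 1/2\}. \tag{14}$$

Consider a time at which $Y\le\zeta/2$. The argument of $\sinh$ in Eq. (12) is then at most $-(K\theta+\zeta/2)$, so

$$2\gamma(M_+-M_-)\le-\gamma e^{4\gamma S}(K\theta+\zeta/2).$$

Since $\sinh2\theta\le4\theta$ on $[0,1]$, we also have

$$4\eta az=2\eta\varrho^2\sinh2\theta\le\gamma K\theta\,e^{4\gamma S}.$$

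Eq. (11) now gives $q_+-q_-\le-\gamma\zeta/2$. The slope of $\log g$ is at most $-1/2$ on $[0,\infty)$, and hence

$$\pi=\tanh\Big(\frac12\log\frac{g(q_+)}{g(q_-)}\Big)\ge\tanh\frac{\gamma\zeta}8\ge\frac{\gamma\zeta}{16}.$$

It follows that $\theta'\ge0$ and $Y'\ge\gamma^2\zeta/4$ whenever $Y\le\zeta/2$. As $Y(0)=0$, this proves Eq. (14).

Integrate the first equation in (13) and substitute $\Pi=(Y-K\theta)/(4\gamma)$:

$$(1+\epsilon)\theta=(1-2\gamma)\int_0^S\sinh2\theta+\frac\eta{2\gamma}Y\ \ge\ 2(1-2\gamma)\int_0^S\theta+\frac Y2.$$

The right side is positive for $S>0$, so $\theta$ cannot exit through zero. For $S\ge2/\gamma^2$ we have $Y\ge\zeta/2$. The integral inequality then gives, up to time $S^*$,

$$(1+\epsilon)\theta\ge\frac\zeta4\exp\Big(\frac{2(1-2\gamma)}{1+\epsilon}\Big(S-\frac2{\gamma^2}\Big)\Big).$$

Thus $S^*$ is finite, $\theta(S^*)=1$, and

$$S^*\le\frac{1+\epsilon}{2(1-2\gamma)}\log\frac1\zeta+C.$$

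At that time the test output equals $a^2(\tanh^21-1/4)>0$.

### D.3 Returning to training time

Since $M_+M_-\le e^{8\gamma S}/4$, for $S\le S^*$ we have

$$\min_\pm q_\pm\le a^2+z^2+\gamma e^{4\gamma S}\le5e^{4\gamma S}.$$

The clock therefore runs at speed at least $\frac14\exp(-5e^{4\gamma S})$. It reaches $S^*$ by training time $4S^*\exp(5e^{4\gamma S^*})$. Finally,

$$e^{4\gamma S^*}\le C\,(m\log^2m)^{\gamma(1+\epsilon)/(1-2\gamma)}=o(m^c).$$

This time is at most $\exp(m^c)$ for large $m$, which proves Theorem 2.2. ∎

## E Proof of Theorem 2.3

We use the Łojasiewicz inequality in the following form.

**Proposition 1 (Kurdyka [1998]).** *Let $H$ be a $C^1$ semialgebraic function on a bounded open semialgebraic set, and let $\gamma\in\mathbb R$. There are $C>0$, $\epsilon_0\in(0,1)$ and $\vartheta\in[1/2,1)$ such that $|H-\gamma|^\vartheta\le C\|\nabla H\|$ wherever $|H-\gamma|<\epsilon_0$.*

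### E.1 An inequality that is uniform in the width

**Lemma 4.** *Let the $\phi_i$ be semialgebraic and fix $\gamma$. There are $C,\epsilon_0>0$ and $\vartheta\in[1/2,1)$ such that, for every initial law and at every time,*

$$|\lambda-\gamma|<\epsilon_0\quad\Longrightarrow\quad|\lambda-\gamma|^{2\vartheta}\le C(v^2+\sigma^2).$$

*Proof.* For $\mathbf u=(u_1,\dots,u_{n+2})\in\mathbb R^{(n+2)k}$ and $s\in\mathbb R^n$, both with norm in $(1/2,2)$, define

$$H(\mathbf u,s)=\frac{\sum_is_i^2\sum_j\phi_i(u_j)}{\|s\|^2\,\|\mathbf u\|^2}.$$

Proposition 1 applies to $H$, which does not depend on the flow.

Now fix a flow and a time. The map $\Gamma=(\phi_1,\dots,\phi_n,\|\nabla V_p\|^2)$ is continuous and two-homogeneous, and $\|U\|=1$. Hence $\int\Gamma(U)\,d\nu$ is an average of values of $\Gamma$ on the unit sphere. By Carathéodory's theorem it is a convex combination of $n+2$ such values. Absorbing the square roots of the coefficients into the points, we obtain $\mathbf u$ with

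$$\|\mathbf u\|=1,\qquad\sum_j\phi_i(u_j)=h_i,\qquad\sum_j\|\nabla V_p(u_j)\|^2=\|\nabla V_p(U)\|^2.$$

Take $s_i=\sqrt{p_i}$. At this point,

$$H=\lambda,\qquad\nabla_{u_j}H=\nabla V_p(u_j)-2\lambda u_j,\qquad\partial_{s_i}H=2s_i(h_i-\lambda).$$

By homogeneity and Eq. (7), $\|\nabla H\|^2=v^2+4\sigma^2$. The lemma follows. ∎

**Lemma 5.** *Let the $\phi_i$ be semialgebraic and fix $\gamma\in(0,1]$. There are $E_0,C>0$, independent of the initial law, with the following property. Suppose a flow satisfies $L<1/e$ and $\tilde\gamma\le\gamma$ for all $S\ge S_1$. Let*

$$E=\gamma-\tilde\gamma+R^{-2},$$

*and suppose $E(S_1)\le E_0$. Then, for all $S>S_1$,*

$$E(S)\le\frac C{S-S_1},\qquad\text{and}\qquad\int_{S_1}^\infty v\,dS\le CE(S_1)^{1-\vartheta}.$$

*Proof.* Take $E_0=\min\{\gamma/2,\epsilon_0/(4n)\}$. By Lemma 1 and Eq. (7), $E$ is positive and decreasing. Hence $\lambda\ge\tilde\gamma\ge\gamma/2$ and $R\ge1$, and

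$$-E'\ge\frac{v^2}2+4\lambda R^{-2}\ge\frac\gamma2\,(v^2+R^{-2}).$$

Lemma 1 also gives

$$|\lambda-\gamma|\le2nE<\epsilon_0,\qquad E\le|\lambda-\gamma|+(2n+1)R^{-2}.$$

Apply Lemma 4, and use $\sigma^2\le2nR^{-4}$ and $2\vartheta\ge1$. This yields

$$E^{2\vartheta}\le C(v^2+R^{-2}).$$

Combining this with the bound on $-E'$ gives two inequalities. The first is $-E'\ge E^{2\vartheta}/C\ge E^2/C$, which integrates to the bound on $E(S)$. The second is $-E'\ge E^\vartheta v/C$, that is, $v\le-C(E^{1-\vartheta})'$. It integrates to the bound on $\int v\,dS$. ∎

### E.2 Combining the two stages

Let $T=\exp(m^{\gamma/4})$. Since $\frac\gamma4(1+\frac1{2\gamma})\le\frac38$, we can choose $\kappa$ in Corollary 1 with $\gamma\kappa/4\le2/5$. With probability at least $1-1/m$,

$$\sup_{t\le T}\mathrm{Err}(t)\le e_m:=Cm^{-1/20}.$$

The function $R(\mu_t)$ is positive, continuous and tends to infinity, so it is bounded away from zero. As $|\bar\Phi|\le1$, for $t\le T$ and $x\in\mathcal X$,

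$$|\bar\Phi(\mu^m_t,x)-\bar\Phi(\mu_t,x)|\le\frac{2e_m}{R(\mu_t)^2}\le Ce_m.$$

Let $E_T$ and $\hat E_T$ be the values of $E$ at training time $T$ for the mean-field and finite-width flows. Since $\log f$ is $1$-Lipschitz, the two values of $\log L$ differ by at most $e_m$. For large $m$, both flows therefore have $L<1/e$ at time $T$, and $\hat E_T\le E_T+Ce_m$. Moreover, $E_T\to0$ by Appendix C.

Because $\gamma=\gamma^\star$, *both* flows satisfy $\tilde\gamma\le\gamma$ at all later times. This is the only use of optimality. Lemma 5 thus applies to both flows from time $T$. Along either one, $|\frac d{dS}\bar\Phi(\cdot,x)|\le2v$ for every $x$. Both normalized classifiers converge, and the left side of Eq. (4) is at most

$$C(E_T+e_m)^{1-\vartheta}.$$

It remains to bound $E_T$. Apply Lemma 5 to the mean-field flow from a fixed large time, and use Eq. (10). This gives $E_T=O(1/S_T)=O(1/\log m)$, which proves Eq. (4). Under the additional rate assumption, Lemma 1 gives

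$$E_T\le\gamma^\star-\gamma(\mu_T)+\frac{2n+1}{R(\mu_T)^2}=O\big(m^{-\gamma\min\{\beta,1\}/4}\big).$$

This proves Theorem 2.3. ∎

## F Proof of Corollary 2

The neuron in Eq. (1) is semialgebraic, and $\bar\Phi(\mu,\cdot)$ is $2$-Lipschitz on the unit ball. We may thus take $\mathcal X$ to be the training inputs together with a $1/m$-net, for which $\log N=O(\log m)$. It suffices to verify Assumption 2 and $\gamma=\gamma^\star$.

### F.1 Interpolation

For almost every training set, the inputs are nonzero and pairwise non-parallel. The functions $\nabla\phi_i$ are then linearly independent. Indeed, at a generic point of the hyperplane $\langle w^+,x_i\rangle=0$, the function $\nabla\phi_i$ is the only one that is not differentiable. By compactness of the simplex, there is $\gamma_0\in(0,2]$, independent of $b$, such that

$$\|\nabla V_p\|_{L^2(\mu_0)}\ge\gamma_0b\qquad\text{for every probability vector }p.$$

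For $S\le\gamma_0/16$, each neuron has moved by at most $b(e^{2S}-1)\le4bS$. Hence $\|\nabla V_p(W)\|\ge\gamma_0b/2$ on this interval. Since $\sum_ig(q_i)\ge1-e^{-L}$, Eq. (8) gives

$$\big(\log(e^L-1)\big)'\le-\gamma_0^2b^2/4.$$

The initial outputs vanish by symmetry, so $L(0)=n\log2$. If $b^2\ge b_0^2:=64(n+1)/\gamma_0^3$, then $L<1/e$ at $S=\gamma_0/16$.

### F.2 The limiting sample weights

Apply Lemma 5 to the mean-field flow with its own limiting margin $\gamma$. It shows that $\int v\,dS<\infty$, so $U$ converges in $L^2$ to some $U_\infty$. Let $I$ be the nonempty set of indices with $h_i\to\gamma$. For $i\notin I$ we have $q_i-q_{\min}\to\infty$, and hence $p_i\to0$.

We claim that, for almost every training set, the elements $\nabla\phi_i(U_\infty)$ with $i\in I$ are linearly independent. Suppose $\sum_{i\in I}c_i\nabla\phi_i(U_\infty)=0$ with $c\ne0$. Then $U_\infty$ takes values in the closed cone

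$$Z=\Big\{w:\sum_{i\in I}c_i\nabla\phi_i(w)=0\Big\}.$$

By Carathéodory's theorem and rescaling, there are $u_1,\dots,u_{n+1}\in Z$ with $\sum_j\phi_i(u_j)=1$ for all $i\in I$. The all-ones vector is therefore a critical value of the map

$$\mathbf u\mapsto\Big(\sum_j\phi_i(u_j)\Big)_{i\in I}.$$

The training sets for which this happens form a semialgebraic set. To see that it is null, write $x_i=s_i\bar x_i$ with $\|\bar x_i\|=1$. The condition says that $(s_i^{-2})_{i\in I}$ is a critical value of the corresponding map for the inputs $\bar x_i$. The critical values of a $C^1$ semialgebraic map between Euclidean spaces form a null set [Kurdyka et al., 2000]. Fubini's theorem and a finite union over $I$ and the labels prove the claim.

By Eq. (7),

$$\Big\|\sum_{i\in I}p_i\nabla\phi_i(U_\infty)-2\gamma U_\infty\Big\|\le v+o(1).$$

Since $\liminf v=0$, some probability vector $p^*$ supported on $I$ makes the left side zero. Linear independence then gives

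$$\|p-p^*\|_1\le Cv+o(1). \tag{15}$$

### F.3 Optimality of the margin

We adapt the escape argument of Chizat and Bach [2020]. Suppose $\gamma<\gamma^\star$, and let $V=V_{p^*}$. Every network satisfies $\gamma(\mu)\le\int V\,d\mu/R(\mu)^2$, so the maximum of $V$ on the unit sphere is at least $\gamma^\star$.

Apply Proposition 1 to $V(w)/\|w\|^2$ on an annulus. It gives levels $\gamma<l_1<l_2<\gamma^\star$ and $c_1>0$ such that the spherical gradient of $V$ has norm at least $c_1$ on $\{l_1\le V\le l_2\}$.

The direction $\omega=w/\|w\|$ of a neuron follows the spherical gradient of $V_p$. Whenever $l_1\le V(\omega)\le l_2$ and $S$ is large, Eq. (15) implies

$$V(\omega)'\ge c_1^2-4\|p-p^*\|_1\ge-Cv.$$

Choose $S_1$ so large that this holds from $S_1$ on and $C\int_{S_1}^\infty v\,dS<l_2-l_1$. A neuron with $V(\omega)>l_2$ at $S_1$ then satisfies $V(\omega)>l_1$ forever. Such neurons have positive $\mu_0$-measure, because the flow of directions up to $S_1$ is a homeomorphism of the sphere. For each of them,

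$$(\log\|w\|^2)'=4V_p(\omega)\ge4l_1-Cv-o(1).$$

It follows that $\log R^2\ge(4l_1-o(1))S$, which contradicts Eq. (10). Hence $\gamma=\gamma^\star$, and Corollary 2 is proved. ∎
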